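\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{mechanism}{Mechanism}
\newcommand{\SR}{\textsc{Sort-\&-Reject}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\title{Sort-\&-Reject Revisited:\\ A Short Proof of Budget-Feasibility via Proportional Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Amanatidis, Klumper, Markakis, Sch\"afer and Tsikiridis studied procurement under a budget when each agent offers $k$ levels of service at a private cost per level, the valuation is non-decreasing and separable concave, and each agent is affordable in full. Their main theorem says that the deterministic mechanism \SR{} is truthful, individually rational and budget-feasible, runs in polynomial time, and has approximation ratio $2+\sqrt3$. We give a short, self-contained proof. The hard part, budget-feasibility, comes from applying one inequality twice: it shows that each greedily hired level is paid at most its proportional share of the budget. Under the same assumptions, the proof allows a larger value of the mechanism's parameter, which improves the ratio to $2+\sqrt2$. Beyond that value the mechanism can exceed the budget.
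\end{abstract}

\section{Introduction}

An auctioneer wants to buy services from agents whose costs are private. She must pay enough to make truthful bidding optimal, and these payments must fit within a fixed budget. Singer \cite{singer} introduced this problem for agents who are either hired or rejected, and Chan and Chen \cite{chan} extended it to agents who sell several units, or \emph{levels of service}. In the latter model no constant approximation is possible in general. Amanatidis et al.\ \cite{akmst} showed that a ratio of $2+\sqrt3$ is achievable for separable concave valuations once every agent is affordable in full. Their mechanism, \SR{}, either hires one very valuable agent or hires levels in order of value per cost until it has an $\alpha$-fraction of the fractional optimum. Most of the effort goes into bounding its payments.

\smallskip\noindent\textbf{The Original Argument:}
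In \cite{akmst}, the payment for each level of agent $i$ is bounded in terms of the fractional optimum without $i$. These bounds have a different denominator for every agent. To add them up, the last hired level is split off and estimated separately, and each denominator is compared with the value of the remaining levels. This takes five lemmata \cite[Lemmata 3.4--3.8]{akmst} and bounds the total by $2\alpha/(1-\alpha)^2$ times the budget.

\smallskip\noindent\textbf{Proportional Shares:}
For agents with a single level there is a more direct method \cite{singer,chen}. Suppose that the budget, spent at any winner's value per cost, would buy at least the value ranked ahead of her plus her own value. Then no winner is paid a larger share of the budget than her share of the hired value. With several levels this reasoning fails, because an agent who overbids can lose her higher levels and still sell her lower ones. Our observation is that it works again if ``her own value'' is read as the value of the \emph{entire agent}, and that \SR{} satisfies this stronger condition.

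\subsection{Our Contributions}

We work under the assumptions of \cite{akmst}: linear costs, non-decreasing concave valuations, and agents that are each affordable in full.
\begin{itemize}
\item We prove all of \cite[Theorem 3.1]{akmst}, for the same mechanism and without using any result of that paper (Theorem~\ref{thm:main}). The five lemmata above are replaced by a one-line inequality (Lemma~\ref{lem:key}) and two applications of it (Lemma~\ref{lem:budget}). The budget argument never has to estimate how far the optimum falls when an agent overbids.
\item The proof covers every $0<\alpha\le 1/(2+\sqrt2)$, so the ratio improves from $2+\sqrt3\approx3.73$ to $2+\sqrt2\approx3.41$. We know of no earlier bound below $2+\sqrt3$ for general $k$. For every larger $\alpha<1$ the mechanism is not budget-feasible, already for $k=1$ (Remark~\ref{rem:tight}).
\end{itemize}
The arguments for monotonicity and for the approximation guarantee are those of \cite{akmst}, in shortened form. For the computation of payments, one subdivision argument (Appendix~\ref{app:payments}) replaces the case analysis of \cite[Appendix B]{akmst}; both start from the bids at which the greedy order changes.

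\subsection{Further Related Work}

Proportional shares, and the method of bounding a payment by deriving a contradiction from a high winning bid, come from Singer \cite{singer} and Chen, Gravin and Lu \cite{chen}. For $k=1$, the latter obtained the ratio $2+\sqrt2$ with a different mechanism. Gravin et al.\ \cite{gravin} lowered this to $3$, which is best possible for deterministic mechanisms measured against the fractional optimum. Chan and Chen \cite{chan} applied the proportional-share rule unit by unit, without assuming that whole agents are affordable, and lost a logarithmic factor.

Stopping a greedy selection at a fraction of the optimum appears in Jalaly and Tardos \cite{jalaly}. The direct predecessor of \SR{} is the mechanism of Klumper and Sch\"afer \cite{klumper} for divisible agents. Recent work in other directions treats multidimensional costs \cite{neogi} and objectives such as welfare and utility \cite{eden}.

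\section{Model and Preliminaries}

\subsection{The $k$-Level Model}\label{sec:model}

There are $n$ agents and a budget $B>0$. Agent $i$ offers $k$ levels of service at a private cost $c_i\ge0$ each. Her first $j$ levels are worth $v_i(j)$ to the auctioneer, where $v_i$ is public and $v_i(0)=0$. The marginal values $m_i(j)=v_i(j)-v_i(j-1)$ satisfy $m_i(1)\ge\dots\ge m_i(k)\ge0$.\footnote{That $v_i$ is non-decreasing is also used in \cite{akmst}, for instance in the proof of Lemma 3.5 there.} The \emph{all-in} assumption is that $kc_i\le B$ for all $i$; an agent who bids more than $B/k$ is discarded at the outset.

A mechanism maps the bids to an allocation $\vec x\in\{0,\dots,k\}^n$ and payments $p_i$, giving agent $i$ utility $p_i-c_ix_i$. It is \emph{truthful} if bidding $c_i$ maximizes this utility whatever the others bid, \emph{individually rational} if doing so gives non-negative utility, and \emph{budget-feasible} if always $\sum_ip_i\le B$. It is a \emph{$\gamma$-approximation} if $\gamma\sum_iv_i(x_i)$ is at least the value of every allocation of cost at most $B$. Running time counts arithmetic operations and comparisons. As usual, we write $\vec c$ for the bids too.

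An allocation rule is \emph{monotone} if $x_i(z,\vec c_{-i})$ is non-increasing in $z$. For such a rule, the \emph{critical payment} $p_{ij}\le B/k$ is the supremum of the bids $z$ with $x_i(z,\vec c_{-i})\ge j$, or $0$ if there are none. We use the standard payments \cite{myerson,archer}
\begin{equation}\label{eq:pay}
p_i=c_ix_i(\vec c)+\int_{c_i}^{\infty}x_i(z,\vec c_{-i})\,dz=\sum_{j=1}^{x_i(\vec c)}p_{ij},
\end{equation}
where the second equality comes from writing $x_i=\sum_j\mathbf 1[x_i\ge j]$. These payments make a monotone rule truthful and individually rational. Indeed, selling $x$ levels gives utility $\sum_{j\le x}(p_{ij}-c_i)$. The terms do not depend on the bid of $i$, and a truthful bid collects every positive term and no negative one.

\subsection{The Fractional Knapsack Relaxation}

A \emph{level} is a pair $e=(i,j)$ with $1\le j\le k$. It has value $m_e=m_i(j)$, cost $c_i$ and \emph{density} $\rho_e=m_e/c_i$. Throughout, $0/0=0$ and $a/0=\infty$ for $a>0$. We write $m(T)$ and $c(T)$ for the total value and cost of a set $T$ of levels.

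Order the levels by non-increasing density, breaking ties by $i$ and then by $j$. By concavity, each agent's levels appear in their natural order, so every prefix is an allocation. Let $A_e$ be the set of levels strictly ahead of $e$, and let $P$ be the longest prefix of cost at most $B$.

Let $F$ be the largest value obtainable at cost at most $B$ when levels may be bought fractionally, and let $F_{-i}$ be the same quantity without agent $i$. Then $F$ is at least the integral optimum, and $F_{-i}\le F\le F_{-i}+v_i(k)$. Lowering a cost cannot decrease $F$ or any $F_{-i}$.

\begin{fact}\label{fact:knapsack}
\textup{(i)} If $P$ contains all levels, then $F=m(P)$. Otherwise, if $g$ is the first level outside $P$, then $F=m(P)+\rho_g\,(B-c(P))\le m(P)+m_g$.

\textup{(ii)} Every level $e$ satisfies $F\le m(A_e)+B\rho_e$.
\end{fact}

Part (i) is the greedy solution of the fractional knapsack problem \cite{dantzig}. Part (ii) is also standard (compare \cite[Lemma 3]{klumper}): a feasible solution gains at most $m(A_e)$ from $A_e$, and at most $\rho_e$ per unit of cost from the other levels.

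\section{A Short Analysis for Multiple Levels of Service}

\subsection{The Greedy Mechanism and Its Truthfulness}

Given $\alpha\in(0,1)$, put $\beta=\alpha/(1-\alpha)$. We call $s_i=v_i(k)/F_{-i}$ the \emph{score} of agent $i$; it does not depend on her own bid.

\begin{mechanism}[\SR{} with parameter $\alpha$ \cite{akmst}]\leavevmode
\begin{enumerate}
\item Let $i^*$ be an agent of highest score, with ties broken by index.
\item \textbf{If} $s_{i^*}\ge\beta$, hire all $k$ levels of $i^*$ and nothing else.
\item \textbf{Else}, start from $S=P$. As long as deleting the last level of $S$ leaves value at least $\alpha F$, delete it. Hire $S$.
\item Pay according to \eqref{eq:pay}.
\end{enumerate}
\end{mechanism}

\begin{theorem}\label{thm:main}
Let $0<\alpha\le 1/(2+\sqrt2)$. In the $k$-level model with non-decreasing concave valuations and the all-in assumption, \SR{} is truthful, individually rational and budget-feasible. It obtains value at least $\alpha F$, so it is a $(1/\alpha)$-approximation, and it runs in time polynomial in $n$ and $k$.
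\end{theorem}

The case $\alpha=1/(2+\sqrt3)$ is \cite[Theorem 3.1]{akmst}. We use the bound on $\alpha$ in the form
\begin{equation}\label{eq:alpha}
2\alpha+\beta\le1 .
\end{equation}
The left side increases with $\alpha$ and equals $(2-\sqrt2)+(\sqrt2-1)=1$ at $\alpha=1/(2+\sqrt2)$. All lemmata below assume \eqref{eq:alpha}.

We first describe the outcome of the \textbf{else} branch. There all scores are below $\beta$, so
\begin{equation}\label{eq:small}
v_i(k)\le\beta F_{-i}\le\beta F\qquad\text{for every agent }i.
\end{equation}
Fact~\ref{fact:knapsack}(i) then gives $m(P)\ge(1-\beta)F\ge\alpha F$. Hence the final set $S$ is the shortest prefix of value at least $\alpha F$, that is,
\begin{equation}\label{eq:hired}
e\text{ is hired}\iff m(A_e)<\alpha F .
\end{equation}

\begin{lemma}\label{lem:monotone}
The allocation rule is monotone.
\end{lemma}
\begin{proof}
Let a hired agent $i$ lower her bid. Her score is unchanged and no other score rises. So if she was hired in the \textbf{if} branch, she still is. If the \textbf{else} branch was taken, it still is. In that case $F$ does not decrease and, for each of her levels $e$, the set $A_e$ gains no element. By \eqref{eq:hired}, her hired levels stay hired.
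\end{proof}

\begin{lemma}\label{lem:value}
The hired value is at least $\alpha F$.
\end{lemma}
\begin{proof}
For the \textbf{else} branch this was shown above. In the \textbf{if} branch,
$F\le F_{-i^*}+v_{i^*}(k)\le(1/\beta+1)\,v_{i^*}(k)=v_{i^*}(k)/\alpha$.
\end{proof}

\subsection{Budget-Feasibility via Proportional Shares}

The next lemma is the strengthened proportional-share condition from the introduction.

\begin{lemma}\label{lem:key}
At any bid profile, if a level $e$ of agent $i$ is hired in the \textbf{else} branch, then
\[
B\rho_e\ge m(A_e)+v_i(k).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:hired}, \eqref{eq:small}, \eqref{eq:alpha} and Fact~\ref{fact:knapsack}(ii),
\[
2m(A_e)+v_i(k)\le(2\alpha+\beta)F\le F\le m(A_e)+B\rho_e.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:budget}
The total payment is at most $B$.
\end{lemma}
\begin{proof}
The \textbf{if} branch pays at most $B/k$ for each of $k$ levels. So suppose that the \textbf{else} branch hires a non-empty set $S$, of value $M=m(S)>0$. We show that every $e=(i,j)\in S$ has $p_{ij}\le Bm_e/M$. These bounds add up to $B$.

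Apply Lemma~\ref{lem:key} to the last level of $S$. The right side is at least $M$, so this level, and hence every level of $S$, has density at least $M/B$.

Now suppose that $e$ is still hired when $i$ alone changes her bid to some $z>Bm_e/M$. Her score is still below $\beta$, so she is hired in the \textbf{else} branch. The new density $m_e/z$ is less than $M/B$. Thus all levels of $S$ that belong to other agents are now ahead of $e$, and their total value is at least $M-v_i(k)$. Lemma~\ref{lem:key}, applied at the new profile, gives
\[
Bm_e/z\ge\bigl(M-v_i(k)\bigr)+v_i(k)=M,
\]
contradicting the choice of $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:monotone} and the payments \eqref{eq:pay} give truthfulness and individual rationality. Lemmata~\ref{lem:value} and~\ref{lem:budget} give the value guarantee and budget-feasibility. The allocation requires sorting $nk$ levels, $n+1$ uses of Fact~\ref{fact:knapsack}(i), and one scan of $P$. The payments are computed in Appendix~\ref{app:payments}.
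\end{proof}

The following example is not needed for the theorem. It shows that condition \eqref{eq:alpha} cannot be relaxed.

\begin{remark}\label{rem:tight}
Let $1/(2+\sqrt2)<\alpha<1$, so that $\beta>1-2\alpha$. Choose $w$ with $\max\{0,1-2\alpha\}<w<\min\{\beta,1-\alpha\}$, and then $a\in(0,\alpha)$ with $1-2a<w$. Put $k=1$ and $B=1-a>w$. For a large integer $t$ take, in order of index, $t$ \emph{cheap} agents of value $a/t$ and cost $a/t^2$, one agent of value and cost $w$, and $t$ agents of value and cost $1/t$.

Let any one of the first $t+1$ agents bid any amount between her cost and her value. Then $F$ and every $F_{-h}$ equal $1+O(1/t)$: the cheap agents supply value $a-O(1/t)$ at cost $O(1/t)$, and the rest of the budget is spent at density $1$. So for large $t$ the \textbf{else} branch is taken and $a<\alpha F$. The chosen agent is preceded only by cheap agents, of total cost at most $a/t$ and total value at most $a$. She therefore lies in $P$ and is not deleted. By the integral in \eqref{eq:pay}, under truthful bids each of the first $t+1$ agents is paid at least her value. The total is at least $a+w>B$.
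\end{remark}

\section{Conclusion and Future Work}

The proportional-share argument extends to several levels of service when each hired level leaves room for the whole value of its owner. For concave valuations in the all-in setting, this determines exactly the parameters for which \SR{} is budget-feasible. Against the fractional optimum, the best deterministic ratio for general $k$ now lies between $3$ \cite{gravin} and $2+\sqrt2$. We leave open whether $3$ can be attained.

\begin{thebibliography}{99}

\bibitem{akmst} G.~Amanatidis, S.~Klumper, E.~Markakis, G.~Sch\"afer and A.~Tsikiridis. Partial allocations in budget-feasible mechanism design: Bridging multiple levels of service and divisible agents. \emph{ACM Transactions on Economics and Computation} 13(2), Article 9, 2025. Numbering follows arXiv:2307.07385.

\bibitem{archer} A.~Archer and \'E.~Tardos. Truthful mechanisms for one-parameter agents. In \emph{FOCS}, 2001.

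\bibitem{chan} H.~Chan and J.~Chen. Truthful multi-unit procurements with budgets. In \emph{WINE}, 2014. arXiv:1409.7595.

\bibitem{chen} N.~Chen, N.~Gravin and P.~Lu. On the approximability of budget feasible mechanisms. In \emph{SODA}, 2011. arXiv:1007.3801.

\bibitem{dantzig} G.~B.~Dantzig. Discrete-variable extremum problems. \emph{Operations Research} 5(2), 1957.

\bibitem{eden} A.~Eden, K.~Goldner, E.~Kerner and T.~Tsilivis. From welfare to utility: Generalized objectives in budget-feasible procurement. arXiv:2607.00101, 2026.

\bibitem{gravin} N.~Gravin, Y.~Jin, P.~Lu and C.~Zhang. Optimal budget-feasible mechanisms for additive valuations. \emph{ACM Transactions on Economics and Computation} 8(4), 2020. arXiv:1902.04635.

\bibitem{jalaly} P.~Jalaly and \'E.~Tardos. Simple and efficient budget feasible mechanisms for monotone submodular valuations. In \emph{WINE}, 2018. arXiv:1703.10681.

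\bibitem{klumper} S.~Klumper and G.~Sch\"afer. Budget feasible mechanisms for procurement auctions with divisible agents. In \emph{SAGT}, 2022. arXiv:2206.13124.

\bibitem{myerson} R.~B.~Myerson. Optimal auction design. \emph{Mathematics of Operations Research} 6(1), 1981.

\bibitem{neogi} R.~Neogi, K.~Pashkovich and C.~Swamy. Multidimensional budget-feasible mechanism design. arXiv:2508.09367, 2025.

\bibitem{singer} Y.~Singer. Budget feasible mechanisms. In \emph{FOCS}, 2010. arXiv:1002.2334.

\end{thebibliography}

\appendix
\section{Computing the Payments in Polynomial Time}\label{app:payments}

Fix $i$ and $\vec c_{-i}$, and let the bid $z$ of agent $i$ range over $(0,B/k)$. It suffices to cut this range into polynomially many open intervals on which $x_i(z,\vec c_{-i})$ is constant. Running the allocation rule at their midpoints then gives the integral in \eqref{eq:pay}. We cut in three rounds.
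\begin{enumerate}
\item Cut where a density $m_i(j)/z$ crosses the density of another agent's level. On each piece the order of the levels is fixed.
\item Cut where the cost of a prefix crosses $B$, both for the full order and for the order with any one agent removed. By Fact~\ref{fact:knapsack}(i), on each piece $F$ and every $F_{-h}$ have an explicit form $a+bz$ or $a+b/z$.
\item Cut where $F$ changes its relation ($<$, $=$ or $>$) to one of the constants $m(A_e)/\alpha$, or a score $s_h$ changes its relation to one of the constants $\beta$ and $s_i$. By steps 1 and 2 of the mechanism and by \eqref{eq:hired}, these relations determine $x_i$.
\end{enumerate}
Each round examines polynomially many comparisons per piece. Each comparison is either independent of $z$ or linear in $z$ after clearing denominators, so it adds at most one cut, found by solving a linear equation. The whole computation is therefore polynomial in $n$ and $k$.\qed

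\end{document}
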